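# Trading Clock Audits for Probing Against GNSS Timing Attacks in Synchronous Islanding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Provan and Zhu certify how long the clocks of a synchronous island may go unaudited before a GNSS spoofer can reach a damaging bias while leaving little Kullback–Leibler evidence. In their first-order model of the phasor reports, this period is finite and no controller changes it. They also state a refined report law, whose extra terms they find negligible for short attacks. We show that under the refined law the controller decides whether audits are needed at all. Suppose that a trusted utility reference is installed and that commands are applied on true time, as in their model. A secret modulation of the island frequency then keeps the evidence of every successful open-loop attack above a floor that does not depend on the audit period. Conversely, without an island oscillator, every controller with safe period $T$ and root-mean-square slip $\bar s$, subject to a mild cap per frame, obeys $T_0/T+\bar s^2/s_\star^2\ge1$ up to explicit corrections. The constants $T_0$ and $s_\star$ have closed forms, and our probe attains this law in a small-noise, high-threshold limit. In their 50 Hz case study, a 2 mHz probe turns a safe period of 68 minutes into an infinite one. Without an island oscillator, the least slip that makes the period infinite lies between 1.43 and 2.07 mHz.

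## I. Introduction

In synchronous islanding, a generator is kept in phase with the grid across an open breaker by means of two phasor measurement units (PMUs). Both take their time from satellite navigation (GNSS). A spoofer that pulls their clocks 0.56 ms apart hides a phase error of $10^\circ$ at 50 Hz, which makes reconnection unsafe.

Provan and Zhu [1] study the defense as an inspection game. They call an audit period safe if every attack that succeeds within it leaves at least $h$ nats of evidence. Two of their results limit the defender. The evidence is the same for every controller [1, Thm. 1]. Moreover, a slow ramp on the island clock can be blamed on the load and on the local oscillator, so its evidence tends to zero [1, Prop. 1]. Every design therefore needs audits.

Both results use a first-order report law. A PMU with a wrong clock also samples the waveform at the wrong instant, which adds terms proportional to the frequency deviation. In [1, Sec. VII], these terms change the evidence by less than $10^{-4}$ in relative terms, for a PI controller and attacks of about 14 s. The certified periods, however, extend to hours and days, and the defender may choose another controller. We therefore ask: *how far can the controller lengthen the safe audit period, and how much must it disturb the island to do so?*

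*Approach.* We keep the plant, the monitors and the payoff of [1], and adopt its refined report law. The defender may use any causal controller with a secret key. Its cost is the *slip*, the frequency difference across the breaker.

*Key insight.* In the first-order law, the island PMU charges the attacker for moving the clock, and this charge vanishes as the attack slows down. If the island frequency is modulated, it also charges for every frame in which the clock is wrong. The cheapest attack balances the two charges and pays their geometric mean. The least evidence is then linear in the modulation amplitude, so a very small modulation matters.

*Contributions.* All results concern the refined law, with commands applied on true time.

1. *A lower bound for every controller* (Theorem 1). Without an island oscillator, and with a cap on the slip in each frame, audit rate and mean-square slip obey a linear exchange law with explicit corrections. A second version covers every detector and constrains only the slip in normal operation.
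2. *A probe that removes the audits* (Theorem 2). With a trusted reference, it gives an evidence floor against all open-loop attacks, uniformly in the window. It attains the exchange law in a small-noise, high-threshold limit (Corollary 1).
3. *One detector* (Proposition 1). The same probe yields a single test whose error bounds at a given frame do not grow with time. It covers adaptive attackers who learn the key late, as long as biases and frequencies stay in a stated range.

*Related work.* Secret excitation is the idea of physical and dynamic watermarking [2], [3]. It has been applied to generation control [4], and Somarakis and coauthors, among others, have proposed it against delay attacks. The trade-off between watermark cost and detection delay is studied in [5], [6]. Our estimator follows the pattern of carrier smoothing in GNSS receivers [7], with the power waveform as carrier and the probe as code. Passive detectors of PMU timing attacks appear in [8], and holdover limits on undetected time error in [9]. What we add is the exchange rate between probing and audits against an attacker who chooses its own speed, with a converse that covers nonlinear and randomized feedback.

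### A. Notation and conventions

For a random variable $X$, $\|X\|=(\mathbb EX^2)^{1/2}$. We use three standard facts about the Kullback–Leibler divergence [10].

- **(F1)** Mapping two laws through one measurable map does not increase their divergence. A bimeasurable bijection preserves it.
- **(F2)** Let $Z=(Z_0,\dots,Z_L)$ have independent blocks, with $Z_l\sim\mathcal N(0,C_l)$ and $C_l\succ0$ for $l\ge1$. Let $\mathcal T$ add to each block $l\ge1$ a function $t_l$ of the preceding blocks. Then $\mathcal T$ has an inverse of the same form. By the chain rule, the divergence of the law of $\mathcal TZ$ from that of $Z$ is $\frac12\sum_l\mathbb E\,t_l^\top C_l^{-1}t_l$.
- **(F3)** If $\mathbb E_0e^f=1$ and $f$ is $\mathbb P_1$-integrable, then $D_{\rm KL}(\mathbb P_1\Vert\mathbb P_0)\ge\mathbb E_1f$.

## II. The Inspection Game with Probing

Time runs in frames $k\ge0$ of length $T_s$, with an audit at frame $0$. The index $i=r$ denotes the utility side and $i=g$ the island.

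**Definition 1 (Game).**

1. *Defender.* It announces its monitors and its controller. The command $u_k$ is any measurable function of the readings up to frame $k$ and of a random key, which is independent of the noises and initial states.
2. *Attacker.* It knows the controller but not the key. It chooses deterministic clock biases $\tau_{i,k}$ with $\tau_{i,0}=0$. The drifts $\gamma_{i,k}=(\tau_{i,k+1}-\tau_{i,k})/T_s$ obey the rate limit $|\gamma_{i,k}|\le\bar\gamma$, and we put $\Delta=\bar\gamma T_s$. The attack *succeeds at frame $n$* if $|\tau_{r,n}-\tau_{g,n}|\ge\tau^{\rm c}$.
3. *Payoff.* The record consists of the key and the readings of frames $0,\dots,n-1$. The evidence is $\mathcal E(\tau)=D_{\rm KL}(\mathbb P^\tau\Vert\mathbb P^0)$, the divergence between its laws with and without attack.

**Definition 2 (Safety and slip).** Audits every $N$ frames are *$h$-safe* if every attack that succeeds at a frame $n\le N$ has evidence at least $h$. The slip is $S_k=\nu_{g,k}-\nu_{r,k}$, where $\nu_{i,k}$ is the frequency deviation of side $i$. A controller *meets the budget* $(s_k)_{k<N}$ if $\|S_k\|\le s_k$ under every attack with $\tau_r=0$. We write $\bar s^2=N^{-1}\sum_{k<N}s_k^2$.

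### A. Remarks on the game

Our notion of success contains that of [1], and the attack in our lower bound succeeds in the narrower sense used there. The key is useless in the first-order law, since [1, Thm. 1] applies for each of its values.

*Roadmap.* Section III states the model and Section IV bounds the evidence of slow attacks. Section V derives the lower bound, Section VI constructs the probe, and Section VII evaluates both.

## III. The Model Behind the Game

### A. The island and the reports

Let $f_0$ be the nominal frequency, $\omega_0=2\pi f_0$, and let $T_g$ be the governor time constant. With $\rho=e^{-T_s/T_g}$ and $\beta=T_g(1-\rho)$, the states $x_{i,k}=(\theta_{i,k},\nu_{i,k})$ obey

$$\theta_{r,k+1}=\theta_{r,k}+2\pi T_s\nu_{r,k},\qquad \nu_{r,k+1}=\nu_{r,k}+w_k,\tag{1}$$

$$\begin{aligned}\theta_{g,k+1}&=\theta_{g,k}+2\pi\beta\nu_{g,k}+2\pi(T_s-\beta)(u_k+d_k),\\ \nu_{g,k+1}&=\rho\nu_{g,k}+(1-\rho)(u_k+d_k).\end{aligned}\tag{2}$$

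Given the second line of (2), the first says that $\theta_g+2\pi T_g\nu_g$ increases by $2\pi T_s(u_k+d_k)$ in frame $k$.

The refined reports of [1, Sec. VII] are

$$\begin{aligned}\tilde\theta_{i,k}&=\theta_{i,k}-2\pi(f_0+\nu_{i,k})\tau_{i,k}+v_{i,k},\\ \tilde\nu_{i,k}&=\nu_{i,k}-(f_0+\nu_{i,k})\gamma_{i,k}+v'_{i,k}.\end{aligned}\tag{3}$$

The first-order law has $f_0$ in place of $f_0+\nu_{i,k}$. A *trusted reference*, if installed, reads $\theta^{\rm ref}_k=\theta_{r,k}+e_k$. A holdover *oscillator* on side $i$, if installed, reads $\tau_{i,k}+\delta_ikT_s$ plus noise.

**Assumption 1.** Equations (1)–(3) hold exactly. All noise samples, offsets and initial states are independent centered Gaussians. The variances of $w_k,d_k,v_{i,k},v'_{i,k},e_k,\delta_i$ are $q_w,q_d,\sigma_\theta^2,\sigma_\nu^2,\sigma_e^2,\sigma_i^2>0$. The covariance of $x_{i,0}$ is the steady-state Kalman prediction covariance $P_i\succ0$ of [1, Lemma 2].

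Put $\kappa=(1-\rho)/(1+\rho)$. The Kalman gain does at least as well as any fixed gain. Gain $0$ on the island gives $(P_g)_{22}\le\rho^2(P_g)_{22}+(1-\rho)^2q_d$. Gain $1-\rho$ on the utility frequency report gives $(P_r)_{22}\le\rho^2(P_r)_{22}+(1-\rho)^2\sigma_\nu^2+q_w$. Hence

$$(P_g)_{22}\le\kappa q_d,\qquad (P_r)_{22}\le\kappa\sigma_\nu^2+\frac{q_w}{1-\rho^2}.\tag{4}$$

### B. The scales of the problem

Define

$$D=\frac{q_dT_s^2}{f_0^2},\qquad n_\theta=\frac{\sigma_\theta^2}{\omega_0^2D},\qquad N_0=\frac{(\tau^{\rm c})^2}{2hD},\qquad s_\star=\frac{f_0\sqrt{n_\theta}}{N_0}.$$

Viewed as a clock, the island accumulates a timing variance of about $D$ per frame. Thus $T_0=N_0T_s$ is essentially the period for which the island PMU protects its own clock in [1, Prop. 3(a)]. We will show that $s_\star$ is essentially the slip that protects it forever.

For a window of $N$ frames, the corrections involve $n_g=T_g/T_s$ and

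$$c_1=n_g\sqrt{\kappa q_w},\qquad c_2^2=n_\theta q_w\Big(1+\frac{2\kappa q_d}{\sigma_\nu^2}\Big),$$

$$\bar F^2=f_0^2+(P_r)_{22}+Nq_w,\qquad \eta=\frac{\bar F^2}{f_0^2}\Big(1+\frac{2q_d}{n_g^2\sigma_\nu^2}\Big).$$

The constants $c_1$ and $c_2$ allow for the wander of the grid frequency, which the island follows and which acts as a weak free probe. Our lower bound caps each $s_k$ at $s_{\max}=f_0/(2n_g)$, which is 1 Hz in the case study.

## IV. The Evidence of a Slow Attack

Under (3), the attacked record need not be Gaussian, so the quadratic form of [1] is unavailable. Innocent explanations still bound the evidence from above, provided that they may depend on the state.

We use attacks that already contain the lag of the governor. Fix $n\le N$ and numbers $0\le y_0\le\dot a_0\le\dots\le\dot a_{n-1}$. Put $a_0=T_gy_0$ and

$$a_{k+1}=a_k+T_s\dot a_k,\qquad y_{k+1}=\rho y_k+(1-\rho)\dot a_k,\qquad \tau_k=a_k-T_gy_k.\tag{5}$$

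The attack is $\tau_{r,k}=0$, $\tau_{g,k}=-\tau_k$.

**Lemma 1 (Explanation under feedback).** Let Assumption 1 hold, let $0\le s_k\le s_{\max}$, and define

$$I_k=\frac{(s_k+c_1)^2+c_2^2}{n_\theta Df_0^2},\qquad Q=\bar F^2y_0^2(P_g^{-1})_{22}+\sum_{k<n}\Big[\frac\eta D(a_{k+1}-a_k)^2+I_ka_k^2\Big].$$

For every controller, the attack (5) satisfies the following.

(a) Without an island oscillator, if $\|S_k\|\le s_k$ for $k<n$ under the attack, then $2\mathcal E(\tau)\le Q$.

(b) Without an island oscillator, if $\|S_k\|+\bar F\dot a_k+c_1a_k/T_g\le s_k$ for $k<n$ in normal operation, then $2D_{\rm KL}(\mathbb P^0\Vert\mathbb P^\tau)\le Q$.

(c) With an island oscillator, (a) holds for the ramp $\dot a_k\equiv y_0$, with $Q+y_0^2/\sigma_g^2$ in place of $Q$.

*Interpretation.* The two terms in the sum are the charges for moving the clock and for leaving it wrong. The controller influences only the second, and only through its slip.

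*Proof.* Put $\gamma_k=(\tau_{k+1}-\tau_k)/T_s$. By induction, $0\le y_k\le\dot a_k$. Also $\gamma_k-y_k=(1-\beta/T_s)(\dot a_k-y_k)$ and $0\le1-\beta/T_s\le1/(2n_g)$. Hence

$$0\le\tau_k\le a_k,\qquad 0\le\gamma_k\le\dot a_k,\qquad 0\le\gamma_k-y_k\le\frac{\dot a_k}{2n_g}.\tag{6}$$

*The explanation.* Let $F_k=f_0+\nu_{r,k}$, so that $\|F_k\|\le\bar F$. Define $\chi_0=0$ and

$$\chi_{k+1}=\rho\chi_k+\zeta_kw_k,\qquad \zeta_k=(1-\rho)a_{k+1}/T_s-y_{k+1}.$$

We have $y_{k+1}\le\rho y_0+(1-\rho)\sum_{l\le k}\dot a_l$ and $\rho\le\beta/T_s$. So $0\le\zeta_k\le(1-\rho)a_{k+1}/T_s$. Since $a$ is nondecreasing,

$$\|\chi_k\|\le\sqrt{\kappa q_w}\,a_k/T_s=c_1a_k/T_g.\tag{7}$$

Consider the extra load $\ell_k$ and the extra state $z_k$ given by

$$\ell_k=F_k\dot a_k+\frac{w_ka_{k+1}}{T_s},\qquad z_k=\big(2\pi(F_k\tau_k-T_g\chi_k),\ F_ky_k+\chi_k\big).$$

Then $z$ obeys (2) with input $\ell$. The second line of (2) follows by substitution. For the first, $z_{k,1}+2\pi T_gz_{k,2}=2\pi F_ka_k$, which increases by $2\pi T_s\ell_k$.

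By (3), the attacked island reports equal $x_{g,k}+z_k$, plus the measurement noise, plus the misfit

$$t_k=\big(2\pi(S_k\tau_k+T_g\chi_k),\ \ F_k(\gamma_k-y_k)+S_k\gamma_k-\chi_k\big).\tag{8}$$

(a) Order the primitive random variables $Z$ as follows. First come the key and all utility-side variables. Then come $x_{g,0}$, the loads $d_0,\dots,d_{n-2}$, and the island noise pairs in order of time.

Let $\mathcal T$ add $z_0$ to $x_{g,0}$, $\ell_k$ to $d_k$, and $t_k$ to the noise pair of frame $k$. Here $S_k$ is the slip of the attacked loop driven by $Z$. It involves only earlier noise pairs, so $\mathcal T$ has the form required in (F2).

By induction on $k$, the attacked loop driven by $Z$ and the unattacked loop driven by $\mathcal TZ$ produce the same readings and commands. The island state of the second exceeds that of the first by $z_k$. By (F1) and (F2),

$$2\mathcal E(\tau)\le\mathbb E\,z_0^\top P_g^{-1}z_0+\sum_{k<n-1}\frac{\|\ell_k\|^2}{q_d}+\sum_{k<n}\Big[\frac{\|t_{k,1}\|^2}{\sigma_\theta^2}+\frac{\|t_{k,2}\|^2}{\sigma_\nu^2}\Big].\tag{9}$$

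Now $z_0=(0,F_0y_0)$, and $w_k$ is independent of $F_k$. With (6), (7) and $s_k\le\bar F/(2n_g)$, we obtain

$$\begin{aligned}\|\ell_k\|^2&\le\bar F^2\dot a_k^2+q_wa_{k+1}^2/T_s^2,\\ \|t_{k,1}\|&\le2\pi(s_k+c_1)a_k,\\ \|t_{k,2}\|^2&\le2\bar F^2\dot a_k^2/n_g^2+2\kappa q_wa_k^2/T_s^2.\end{aligned}$$

Insert these in (9) and use $(2\pi/\sigma_\theta)^2=1/(n_\theta Df_0^2)$. The result is at most $Q$.

(b) By (F1), $D_{\rm KL}(\mathbb P^0\Vert\mathbb P^\tau)$ is at most the divergence of the law of $Z$ from that of $\mathcal TZ$. This equals the divergence of the law of $\mathcal T^{-1}Z$ from that of $Z$. By (F2), twice the latter is the right side of (9), evaluated along the attacked loop driven by $\mathcal T^{-1}Z$.

The slip of that loop is the slip of the unattacked loop driven by $Z$, minus $z_{k,2}$. Since $\|z_{k,2}\|\le\bar F\dot a_k+c_1a_k/T_g$, its norm is at most $s_k$. The estimates of (a) therefore apply.

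(c) Here $\tau_k=y_0kT_s$. Place the comparison noise in the first block, and let $\mathcal T$ also subtract $y_0$ from $\delta_g$. This reproduces the oscillator readings and adds $y_0^2/\sigma_g^2$ to (9). ∎

## V. The Attacker's Response

**Theorem 1 (Exchange law).** Let Assumption 1 hold, with no island oscillator and with $N_0\Delta\ge\tau^{\rm c}$. Put $N_1=N_0+2n_g$.

(a) Suppose that a controller meets a budget with all $s_k\le s_{\max}$, and that audits every $N$ frames are $h$-safe. Then

$$\frac{N_1}{N}+\Big(\frac{N_1}{N_0}\Big)^2\,\frac{(\bar s+c_1)^2+c_2^2}{s_\star^2}\ \ge\ \frac1\eta.\tag{10}$$

(b) Let $0<\alpha<p<1$ and $h=\alpha\log\frac\alpha p+(1-\alpha)\log\frac{1-\alpha}{1-p}$. Suppose that every attack that succeeds by frame $N$ is detected with probability at least $p$ by some test with false-alarm probability at most $\alpha$. Then (10) holds with

$$s_k=\|S_k\|+c_3,\qquad c_3=\frac{(\bar F+c_1)\tau^{\rm c}}{T_0}+\frac{c_1\tau^{\rm c}}{T_g},$$

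provided that these $s_k$ are at most $s_{\max}$. Here $\|S_k\|$ is taken in normal operation.

*Interpretation.* When the corrections are small, (10) reads

$$\frac{T_0}{T}+\frac{\bar s^2}{s_\star^2}\ge1,\qquad T=NT_s.$$

Saving a given fraction of the audits costs the same fraction of the power $s_\star^2$, however that power is scheduled. Part (b) also covers controllers that probe hard only when they become suspicious.

*Proof.* (a) Put $D'=D/\eta$, $V_0=0$ and

$$V_{k+1}=D'+\frac{V_k}{1+I_kV_k}.$$

We claim that $V_n\le DN_1$ for all $n\le N$. Suppose that $V_n>DN_1$ for some such $n$.

Minimize $Q$ with $y_0=a_0=0$ and a given $a_n>0$. Eliminating $a_1,a_2,\dots$ in turn shows that the minimum is $a_n^2/V_n$, attained at

$$a_k=(1-D'/V_{k+1})\,a_{k+1}\ge0.$$

Stationarity gives $a_{k+1}-2a_k+a_{k-1}=D'I_ka_k\ge0$. The $\dot a_k$ are thus nonnegative and nondecreasing, and (5) applies.

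We have $T_s\dot a_{n-1}=a_nD'/V_n$ and $y_n\le\dot a_{n-1}$. Hence $\tau_n\ge a_n(1-n_gD'/V_n)>0$. Scale the profile so that $\tau_n=\tau^{\rm c}$. Since $D'\le D$,

$$T_s\dot a_{n-1}\le\frac{\tau^{\rm c}}{V_n/D'-n_g}<\frac{\tau^{\rm c}}{N_0}\le\Delta.\tag{11}$$

By (6), the attack obeys the rate limit, and it succeeds at frame $n$. Lemma 1(a) gives

$$2\mathcal E(\tau)\le\frac{(\tau^{\rm c})^2}{V_n(1-n_gD'/V_n)^2}\le\frac{(\tau^{\rm c})^2}{V_n-2n_gD'}<\frac{(\tau^{\rm c})^2}{DN_0}=2h.$$

This contradicts safety and proves the claim.

Next, $V_{k+1}-V_k\ge D'-I_kV_k^2$. Summing over $k<N$ and using the claim,

$$DN_1\ge ND'-(DN_1)^2\sum_{k<N}I_k.$$

Divide by $ND$ and use $N^{-1}\sum_k(s_k+c_1)^2\le(\bar s+c_1)^2$. This is (10).

(b) Applying (F1) to the outcome of the test gives $D_{\rm KL}(\mathbb P^0\Vert\mathbb P^\tau)\ge h$ for every successful attack. If $V_n>DN_1$, construct the attack of (a). By (11), it has $\dot a_k\le\tau^{\rm c}/T_0$ and $a_k\le\tau^{\rm c}(1+T_g/T_0)$. Hence $\bar F\dot a_k+c_1a_k/T_g\le c_3$. Lemma 1(b) now yields the same contradiction, and the rest of the proof is unchanged. ∎

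## VI. The Defender's Design

Throughout this section, the trusted reference is installed. No oscillator is needed.

### A. The probe

Fix integers $m,J\ge2$ and put $K=mJ$. Choose a waveform $\phi\in\mathbb R^m$ with $\sum_l\phi_l=0$ and $\sum_l\phi_l^2=m$. Define

$$\Lambda=\frac1m\sum_{l=1}^m(\phi_1+\dots+\phi_l)^2,\qquad A=f_0\sqrt{\frac{n_\theta+\Lambda}{K(K-m)}}.\tag{12}$$

The simplest choice is $\phi=(1,-1)$, with $\Lambda=\frac12$.

The key is a sequence of independent fair signs $\xi_j$. Block $j\ge1$ consists of the frames $k=(j-1)m+l$ with $1\le l\le m$. The probe is $\psi_k=A\xi_j\phi_l$ in blocks $j\ge J$, and $\psi_k=0$ before. The controller is

$$u_k=\tilde\nu_{r,k}+u^{\rm t}_k+\frac{\psi_{k+1}-\rho\psi_k}{1-\rho}.\tag{13}$$

The *trim* $u^{\rm t}_k$ is left free for phase regulation. It may be any function of the readings up to frame $m\lfloor k/m\rfloor$ with $|u^{\rm t}_k|\le\bar u$, such as a clipped PI law.

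By (2), $\nu_{g,k}=\nu^b_k+\psi_k$, where $\nu^b_0=\nu_{g,0}$ and

$$\nu^b_{k+1}=\rho\nu^b_k+(1-\rho)(\tilde\nu_{r,k}+u^{\rm t}_k+d_k).\tag{14}$$

Let $\mathcal F_j$ be generated by all noises, offsets and initial states, any private randomness of the attacker, and $\xi_1,\dots,\xi_j$. Call a possibly random, rate-limited attack *lagging* if its biases up to frame $jm$ are $\mathcal F_{j-1}$-measurable for every $j$. Open-loop attacks are lagging, and so are attacks that observe the states with a delay of $m$ frames. Under a lagging attack, induction in (13)–(14) shows that $\nu^b_k$ is $\mathcal F_{j-1}$-measurable throughout block $j$.

### B. Reading the clocks

Let $\theta^u$ be the phase response of (2) to the commands alone, from a zero state. The defender can compute it. Put $\theta^d=\theta_g-\theta^u$ and

$$X_k=\frac{\theta^u_k-\tilde\theta_{g,k}}{\omega_0}=\Big(1+\frac{\nu_{g,k}}{f_0}\Big)\tau_{g,k}+W_k,\qquad W_k=-\frac{\theta^d_k+v_{g,k}}{\omega_0}.$$

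The process $W$ is centered Gaussian, independent of the key, and unaffected by the attack.

Fix a frame $n$ and let $j_n=\lfloor n/m\rfloor$. For $J\le j\le j_n$ and $k=(j-1)m+l$, set

$$\pi_j=\frac1J\Big(1-\frac1J\Big)^{j_n-j},\qquad \mu_k=\frac{\pi_j\phi_l^2}{m},\qquad \lambda_k=\frac{f_0\pi_j\xi_j\phi_l}{Am}.$$

Set $\mu_0=1-\sum_j\pi_j$, and let all other weights be zero. Then $\mu$ is a probability vector. The estimates of the two biases are

$$\hat\tau_{g,n}=X_n-\sum_k\mu_kX_k+\sum_k\lambda_kX_k,\qquad \hat\tau_{r,n}=\frac{\theta^{\rm ref}_n-\tilde\theta_{r,n}}{\omega_0}.$$

**Lemma 2 (An error that does not grow).** Let Assumption 1 hold and put $b_k=(1+\nu^b_k/f_0)\tau_{g,k}$. Under (13), $\hat\tau_{g,n}-\tau_{g,n}=G+H+M$, where

$$G=W_n-\sum_k\mu_kW_k+\sum_k\lambda_kW_k,\qquad M=\sum_k\lambda_kb_k,$$

$$H=\frac1{f_0}\Big(\nu_{g,n}\tau_{g,n}-\sum_k\mu_k\nu_{g,k}\tau_{g,k}\Big).$$

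Given the key, $G$ is centered Gaussian. For every $n$, $\mathbb EG^2\le D(K+m+2n_\theta)$.

*Proof.* We have $X_k-W_k=b_k+\psi_k\tau_{g,k}/f_0$. Also $\lambda_k\psi_k=f_0\mu_k$ for $k\ge1$, and $\tau_{g,0}=0$. So $\sum_k\lambda_k(X_k-W_k)=M+\sum_k\mu_k\tau_{g,k}$, which gives the decomposition.

For a sequence of weights, let a bar denote its partial sums. If deterministic weights $\upsilon_0,\dots,\upsilon_n$ sum to zero, then

$$\operatorname{Var}\sum_k\upsilon_kW_k\le D\sum_{k<n}\bar\upsilon_k^2+Dn_\theta\sum_k\upsilon_k^2.\tag{15}$$

The second term is the variance of the measurement-noise part. For the first, summation by parts turns the $\theta^d$ part into $\omega_0^{-1}\sum_k\bar\upsilon_k(\theta^d_{k+1}-\theta^d_k)$. By (4), its variance can only grow if $\nu_{g,0}$ is given the stationary variance $\kappa q_d$. The increments of $\theta^d$ are then a convolution of two-sided white load noise with a nonnegative kernel of sum $2\pi T_s$. Young's inequality gives the first term.

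If $j_n<J$, then $G=W_n-W_0$ and $n<K$, so (15) finishes the proof. Otherwise $\mu_0=(1-1/J)^{j_n-J+1}$ and $\sum_j\pi_j^2=(1-\mu_0^2)/(2J-1)$. For every key, (12) gives

$$\sum_k\lambda_k^2=\frac{K(J-1)}{n_\theta+\Lambda}\cdot\frac{1-\mu_0^2}{2J-1},\qquad \sum_k\bar\lambda_k^2=\Lambda\sum_k\lambda_k^2.\tag{16}$$

Before block $J$, $\bar\mu_k=\mu_0$. In block $j$ with $J\le j\le j_n$, $\bar\mu_k\le(1-1/J)^{j_n-j}$. Fewer than $m$ frames follow block $j_n$. Hence

$$\sum_{k<n}\bar\mu_k^2\le K\mu_0^2+KJ\,\frac{1-\mu_0^2}{2J-1}+m.\tag{17}$$

The variables $W_n-\sum_k\mu_kW_k$ and $\sum_k\lambda_kW_k$ are uncorrelated, because the signs are centered and independent of $W$. The weights of the first have squared norm at most $2$. Apply (15) to the first, and to the second conditionally on the key. By (16) and (17), the two bounds add up to at most $D(K+m+2n_\theta)$. ∎

### C. A certificate for every window

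Define

$$U=D(K+m)+\frac{3\sigma_\theta^2+\sigma_e^2}{\omega_0^2},\qquad \tau^-=\Big(1-2\bar\gamma-\frac{2\bar u}{f_0}\Big)\tau^{\rm c}-2\Delta,$$

$$c_0=\bar u+\Big(\kappa(q_d+\sigma_\nu^2)+\frac{q_w}{1-\rho^2}\Big)^{1/2}.$$

**Theorem 2 (Safety without audits).** Let Assumption 1 hold, with the trusted reference, the controller (13) and $\tau^->0$.

(a) Every open-loop attack that succeeds, at whatever frame, has
$$\mathcal E(\tau)\ge\frac{(\tau^-)^2}{2U}.$$
If the right side is at least $h$, every audit period is $h$-safe.

(b) The controller meets the budget $s_k^2=\psi_k^2+c_0^2$. If $N\ge K$ is a multiple of $m$, this budget satisfies

$$\frac{K-m}{N}+\frac{\bar s^2-c_0^2}{A^2}\le1.\tag{18}$$

*Interpretation.* The defender lets its uncertainty about the island clock grow for about $K$ frames, and then probes just enough to hold it there. With $K\approx N_0$ and $\Lambda\ll n_\theta$, we have $A\approx s_\star$. Up to the corrections, (18) is then the reverse of (10).

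*Proof.* (a) Let $n$ be the first frame with $|\tau_{r,n}|+|\tau_{g,n}|\ge\tau^{\rm c}-2\Delta$. By the rate limit, $n$ precedes the frame of success, so it belongs to the record. Also $|\tau_{g,k}|\le\tau^{\rm c}$ for $k\le n$.

Since $\mathbb E\tilde\nu_{r,k}=-f_0\gamma_{r,k}$, (14) gives $|\mathbb E\nu_{g,k}|\le f_0\bar\gamma+\bar u$. Hence $|\mathbb EH|\le2(\bar\gamma+\bar u/f_0)\tau^{\rm c}$. In block $j$, $b_k$ is independent of $\xi_j$, so $\mathbb EM=0$. Finally,

$$\hat\tau_{r,n}=\Big(1+\frac{\nu_{r,n}}{f_0}\Big)\tau_{r,n}+\frac{e_n-v_{r,n}}{\omega_0}\tag{19}$$

has mean $\tau_{r,n}$.

Let $Y=\pm\hat\tau_{r,n}\pm\hat\tau_{g,n}$, with the signs of $\tau_{r,n}$ and $\tau_{g,n}$. By Lemma 2, $\mathbb E^\tau Y\ge\tau^-$. Without attack and given the key, $Y$ is centered Gaussian, with a variance $\Sigma(\xi)$ that satisfies $\mathbb E\Sigma(\xi)\le U$.

Thus $f=\vartheta Y-\vartheta^2\Sigma(\xi)/2$ has $\mathbb E^0e^f=1$ for every $\vartheta>0$. The attack does not change the law of the key, so (F3) gives $\mathcal E(\tau)\ge\vartheta\tau^--\vartheta^2U/2$. Take $\vartheta=\tau^-/U$.

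(b) For $\tau_r=0$, the process $S^b_k=\nu^b_k-\nu_{r,k}$ obeys

$$S^b_{k+1}=\rho S^b_k+(1-\rho)(u^{\rm t}_k+d_k+v'_{r,k})-w_k.$$

Its response to the trim is at most $\bar u$ in absolute value. The remainder is an autoregression with stationary variance $(c_0-\bar u)^2$, and by (4) it starts at or below that variance. So $\|S^b_k\|\le c_0$.

In block $j$, $S^b_k$ is independent of $\xi_j$, which gives $\|S_k\|^2\le\psi_k^2+c_0^2$. Finally, $\sum_{k<N}\psi_k^2\le A^2(N-K+m)$, which gives (18). ∎

**Corollary 1 (The constants are sharp).** Let the reference be the only monitor. Fix $f_0,T_s,T_g,\tau^{\rm c}$, and let $h\to\infty$ with

$$\sigma_\theta=\sigma_e=h^{-3/4},\quad \sigma_\nu=h^{-7/8},\quad q_d=h^{-2},\quad q_w=h^{-3},\quad \bar\gamma=h^{-1/2}.$$

Let $N$ be even, with $N_0/N\to x\in(0,1)$. Consider all controllers for which audits every $N$ frames are $h$-safe, and all budgets with $s_k\le s_{\max}$ that they meet. The infimum of $\bar s^2/s_\star^2$ tends to $1-x$.

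*Proof.* The orders of $N_0$, $n_\theta$ and $s_\star$ are $h$, $h^{1/2}$ and $h^{-3/4}$. Take $\bar u=1/h$. Then $c_0,c_1,c_2=o(s_\star)$, while $\eta\to1$, $\tau^-\to\tau^{\rm c}$ and $N_0\Delta\to\infty$. The lower limit follows from (10).

For the upper limit, take $\phi=(1,-1)$ and the largest even $K$ with $(\tau^-)^2\ge2hU$. Then $K/N_0\to1$ and $A/s_\star\to1$, and (18) applies. ∎

### D. What the evidence buys

The record is no longer Gaussian, so a large divergence does not by itself imply a high probability of detection. We therefore bound the error probabilities directly.

Fix $\epsilon\in(0,\tau^{\rm c}/3)$. Let $\Omega_n$ be the event that $|\nu_{i,k}\tau_{i,k}|\le f_0\epsilon$ and $|b_k-b_{k-1}|\le2\Delta$ for both sides $i$ and all $1\le k\le n$.

**Proposition 1 (One detector).** In the setting of Theorem 2, put $\tau^{\rm a}=(\tau^{\rm c}-3\epsilon)/2$ and

$$\varsigma=\sqrt U+\sqrt{D\Big(2n_\theta+\frac{\Lambda K}{2n_\theta}\Big)}+\Delta\sqrt{\frac{2(m-1)\Lambda K}{n_\theta}}.$$

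Raise an alarm at frame $n$ if $|\hat\tau_{r,n}-\hat\tau_{g,n}|\ge\tau^{\rm a}$. For every fixed $n$, each of the following events has probability at most $2\exp\big(-(\tau^{\rm a})^2/(2\varsigma^2)\big)$:

(a) without attack, an alarm at frame $n$;

(b) under any lagging attack, the event that $\Omega_n$ holds, the attack succeeds at frame $n$, and no alarm is raised at frame $n$.

*Proof.* By Lemma 2 and (19), the estimation error of the differential bias is, on $\Omega_n$, within $3\epsilon$ of a signed sum of three terms.

The first term collects the $\theta^d$ part of $W_n-\sum_k\mu_kW_k$, the measurement-noise part of $\sum_k\lambda_kW_k$, and the noise in (19). Given the key, these are independent centered Gaussians. By (15)–(17), their total variance is at most $U$.

The second term is the rest of $G$. By (16), $\sum_k\bar\lambda_k^2\le\Lambda K/(2n_\theta)$. Given the key, this term is therefore centered Gaussian with variance at most $D(2n_\theta+\Lambda K/(2n_\theta))$.

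The third term is $M=\sum_j\xi_jM_j$, with $M_j$ measurable with respect to $\mathcal F_{j-1}$. On $\Omega_n$, summation by parts gives $|M_j|\le2\Delta\sum_{k\in\text{block }j}|\bar\lambda_k|$. Truncate $M_j$ at this deterministic bound, which changes nothing on $\Omega_n$. Each block has at most $m-1$ nonzero $\bar\lambda_k$, so the squared bounds sum to at most $2\Delta^2(m-1)\Lambda K/n_\theta$.

Applying $\cosh t\le e^{t^2/2}$ block by block to the third term, we find that the three terms are sub-Gaussian, with the three summands of $\varsigma$ as parameters. By Hölder's inequality, their sum has parameter $\varsigma$. Each of the two events forces this sum to be at least $\tau^{\rm a}$ in absolute value. The Chernoff bound completes the proof. ∎

## VII. Case Study: The 50 Hz Island

*Setup.* We use the values of [1]: $f_0=50$ Hz, $T_s=20$ ms, $T_g=0.5$ s, $\sigma_\theta=\sigma_e=10^{-3}$ rad, $\sigma_\nu=\sqrt{q_d}=1$ mHz, $\sqrt{q_w}=0.1$ mHz, $\tau^{\rm c}=1/1800$ s and $\bar\gamma=2\times10^{-5}$. They give $D=1.6\times10^{-13}$ s², $n_\theta=63.33$, $n_g=25$, $c_1=0.354$ mHz, $c_2=0.812$ mHz and $c_0=\bar u+0.412$ mHz. All new numbers below are evaluations of the formulas above.

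**Table I.** Designs with a trusted reference, at the two thresholds of [1].

| | $h_Z=4.775$ | $h_B=15.28$ |
|---|---|---|
| Safe period in [1], with a TCXO on the island | 68 min | 22 min |
| $T_0$ | 67.3 min | 21.0 min |
| $s_\star$ | 1.97 mHz | 6.30 mHz |
| $K$, for $\phi=(1,-1)$ | 200,000 | 62,400 |
| Probe amplitude $A$ | 2.00 mHz | 6.40 mHz |
| Safe period with the probe | $\infty$ | $\infty$ |
| Slip sufficient for an infinite period | 2.07 mHz | 6.43 mHz |
| Slip necessary, without an island oscillator | 1.43 mHz | 5.87 mHz |

*Removing the audits.* For $\bar u\le50$ mHz, we have $\tau^-\ge0.99652\,\tau^{\rm c}$. Theorem 2(a) then certifies every window if $K+m+4n_\theta\le0.99305\,N_0$. At the two thresholds, $N_0$ is about 202,000 and 63,120, so both values of $K$ in Table I qualify. The sufficient slip is $(A^2+c_0^2)^{1/2}$ with $\bar u=0.1$ mHz. At $h_Z$, the term of (3) that carries the probe is only $A/f_0=4\times10^{-5}$ of the first-order term.

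*How much less could suffice.* The last row follows from (10) with $N=2.16\times10^8$ frames, or 50 days, for which $\eta<1.0041$. Without an island oscillator, no controller improves on the slip of our probe by more than a factor of 1.45 at $h_Z$, or 1.10 at $h_B$.

*With an island oscillator.* Take the temperature-compensated oscillator (TCXO) of [1], with $\sigma_g=3.236\times10^{-7}$, and the value $(P_g^{-1})_{22}^{-1/2}=0.10$ mHz reported there. Apply Lemma 1(c) with $s_k=1.1$ mHz to the ramp that succeeds at $n=410{,}000$. The moving charge, the holding charge and the initial offsets give

$$\mathcal E(\tau)\le(0.495+0.484+0.005)\,h_Z<h_Z.$$

No controller within this budget therefore reaches 137 min, about twice the period of [1]. A budget of 2.07 mHz makes the period infinite.

*A gentler waveform.* The two-frame probe needs commands of up to 0.1 Hz that alternate at up to 25 Hz. One can instead take $m=25$ and $\phi_l=\sqrt2\sin(2\pi(l-\frac12)/25)$, a 2 Hz sinusoid with a secret sign in each cycle. Then $\Lambda=3/(4\sin^2(\pi/25))=47.7$. With $K=200{,}000$, the period at $h_Z$ is again infinite. The amplitude is $A=2.64$ mHz, and the probing command stays below 28 mHz.

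*Detection.* Take $\phi=(1,-1)$, $K=20{,}000$ and $\epsilon=2$ µs, so that $A=20$ mHz and $\varsigma<70$ µs. Proposition 1 bounds both error probabilities at any given frame by $10^{-3}$. The event $\Omega_n$ holds if the biases stay within 1 ms, the frequency deviations stay within 0.1 Hz, and $\nu^b$ changes by at most 19 mHz per frame.

For the same error probabilities against all open-loop attacks over 50 days, and no island oscillator, Theorem 1(b) requires at least 2.35 mHz of slip in normal operation. Our bounds for detection are thus much further apart than those for evidence.

## VIII. Conclusion

The controller invariance of [1] is exact for the first-order report law. Under the refined law it fails even approximately on long windows: with a trusted reference, a few millihertz of secret probing make the safe period of the case study infinite. The exchange law limits what any other controller within the slip cap can achieve without an island oscillator, and its two constants cannot be improved.

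The probe transfers time from the actuator to the island PMU. It therefore relies on commands being applied on true time, as they are in (2), for instance by pacing them with the frames of the trusted reference. An actuator paced by the spoofed island receiver would supply no independent time. Where trusted time can be wired to the island PMU directly, that is the simpler remedy.

Our results also assume that the plant, including its latency, is known. The lower bound is specific to (3), which, following [1], leaves out the rate of change of frequency from the frequency report. We have not studied how to tune the trim for phase regulation. The exact threshold at the case-study parameters, and the least slip for prescribed error probabilities, remain open.
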